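# Global Guarantees for the First-Order Connectivity Optimization of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connectivity of a network can be measured by a weighted sum of Mean First Passage Times (MFPTs) of a random walk. Minimizing this sum over the Markov chains on a directed graph with $N$ nodes is a non-convex problem. Franssen, Zocca, and Heidergott proved that a Simultaneous Perturbation Stochastic Approximation (SPSA) algorithm converges to a stationary point of it. In this paper, we strengthen that local statement to global ones. For symmetric weights, we show that every stationary point has a weighted average MFPT of $O(N^2)$. We then give an interior SPSA algorithm that converges almost surely and reaches approximate stationarity in polynomially many iterations. Up to a factor arbitrarily close to one, its iterates stay within a factor $N/2$ of the global optimum for symmetric weights, and within $2N^2$ for arbitrary weights. Both exponents are optimal unless P = NP. The algorithm extends to networks whose edges fail at random.

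**Index Terms.** Markov processes, Network optimization, Mean first passage times, Stochastic approximation, Approximation algorithms.

## I. Introduction

Random walks are a standard model for movement in communication, transportation, and surveillance networks. Their mean first passage times (MFPTs) tell how quickly one node is reached from another. Choosing the transition probabilities so that a weighted sum of MFPTs is small is therefore a basic design problem.

For reversible chains and symmetric weights, the problem can be solved by convex programming [1], [2], [3]. Non-reversible chains can be much faster, but the problem is then non-convex. Since Hamiltonian cycles are optimal for uniform weights whenever they exist [4], [5], exact minimization is NP-hard.

Franssen, Zocca, and Heidergott [1] adapted SPSA [6] to the non-reversible problem. Their main result [1, Theorem IV.3] gives almost sure convergence to a stationary point over the chains whose transition probabilities on edges are at least $\varepsilon>0$, and it has a counterpart for randomly failing edges. It bounds neither the objective value of the limit nor the time needed to approach it. Later work develops gradient methods for traversal costs [7] and for lifted chains [8]. General rates for zeroth-order methods [9], [10] involve Euclidean smoothness constants, which for MFPTs can be exponential in the number $N$ of nodes. We know of no earlier global guarantee for first-order methods on this problem.

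This paper makes the following contributions.

- We bound the objective at *every* stationary point when the weights are symmetric or, more generally, balanced (Theorem III.1). For uniform weights, the unmodified algorithm of [1] therefore ends within a factor $32N$ of the global optimum from any initial point.
- We give an SPSA algorithm that still uses two evaluations per iteration and converges almost surely, allows $\varepsilon=0$, and has an explicit polynomial rate. Its approximation factor is essentially $N/2$ for symmetric weights, also with a prescribed stationary distribution, and $2N^2$ for arbitrary weights (Theorem IV.1).
- We prove that the factors $N^{1-\gamma}$ and $N^{2-\gamma}$, respectively, are NP-hard to achieve for every $\gamma>0$ (Theorem III.2).
- We extend the algorithm and the $O(N^2)$ guarantee to unknown, possibly correlated edge failures (Theorem V.1).

Section II collects notation and a comparison of commute times. Section III studies stationary points, initial points, and hardness. Section IV presents the algorithm, Section V treats random graphs, and Section VI lists open problems. Longer proofs are in the Appendix.

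## II. Notation and preliminaries

Let $\mathscr G=(V,E)$ be a strongly connected simple directed graph with $N\ge2$ nodes, $m$ edges, and maximum out-degree $d_{\max}$. Edge weights $x$ define a transition matrix $P(x)$ by normalizing each row. For $\varepsilon\ge0$, let

$$
\mathcal X_\varepsilon=\Big\{x\in\mathbb R^E: x\ge\varepsilon,\ \sum_v x_{uv}=1\ \ \forall u\Big\},\qquad
\mathcal X_\varepsilon^{\hat\pi}=\{x\in\mathcal X_\varepsilon:\hat\pi P(x)=\hat\pi\},
$$

where $\hat\pi$ is a positive probability vector. The feasible set $\mathcal K$ is one of these polytopes, and $A$ is the matrix of its equality constraints. We assume that $\mathcal K^\circ=\{x\in\mathcal K:x>\varepsilon\}$ is non-empty and has dimension $d\ge1$.

For an irreducible chain $P$, let $T_j=\min\{n\ge1:X_n=j\}$ and $M_{ij}=\mathbb E_iT_j$. Given a constant non-zero matrix $C\ge0$, set

$$
S(P,C)=\sum_{i,j}C_{ij}M_{ij},\qquad J(x)=S(P(x),C),\qquad J^*=\inf_{\mathcal K^\circ}J .
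$$

By continuity, $J^*$ is also the infimum over all irreducible chains in $\mathcal K$. With $|C|=\sum_{i,j}C_{ij}$, we have $J^*\ge|C|$. We call $C$ *balanced* if its $i$th row sum equals its $i$th column sum for all $i$. Symmetric matrices are balanced. Examples are the uniform weights $C^{\bar1}=\bar1\bar1^\top-I$ and the Kemeny weights $C^{\hat\pi}=(\hat\pi_i\hat\pi_j)$.

We measure stationarity at an irreducible $x\in\mathcal K$ by the relative gap

$$
\Gamma(x)=\max_{z\in\mathcal K}\langle\nabla\log J(x),\,x-z\rangle\ge0 .
$$

The point $x$ is stationary exactly when $\Gamma(x)=0$. As is usual for the ODE method used in [1], we read convergence to a stationary point as saying that all accumulation points are stationary.

Let $\pi$ be the stationary distribution of $P$. We write $f_{uv}=\pi_uP_{uv}$ for the stationary flow, $P^*_{vu}=f_{uv}/\pi_v$ for the reversed chain, and $\bar P=(P+P^*)/2$. For $i\ne j$, let $\kappa_{ij}=M_{ij}+M_{ji}$ be the commute time of $P$, and $\bar\kappa_{ij}$ that of $\bar P$. We use two classical facts [11]. First, $1/\kappa_{ij}=\pi_i\operatorname{Prob}_i(T_j<T_i)$. Second, $\bar\kappa_{ij}$ is the effective resistance between $i$ and $j$ when each edge $e$ is a resistor of conductance $f_e/2$.

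**Lemma II.1.** *For every irreducible $P$ on $\mathscr G$ and all $i\neq j$,*

$$
\kappa_{ij}\le\bar\kappa_{ij}\le\frac N2\,\kappa_{ij}.\tag{1}
$$

*Moreover,*

$$
\sum_{(u,v)\in E}f_{uv}\kappa_{uv}\le2(N-1),\qquad \sum_{(u,v)\in E}f_{uv}M_{uv}\le N-1.\tag{2}
$$

*Proof.* See Appendix A. ∎

The first inequality in (1) is due to Doyle and Steiner [12]; see also [13]. The bounds (2) combine it with Foster's identity.

## III. Markov chain connectivity on fixed graphs

### A. The quality of stationary points

The set $\mathcal X_\varepsilon$ can contain chains with exponentially large MFPTs, such as a walk with constant drift on a path. The next theorem shows that chains with so large an objective are far from stationary.

**Theorem III.1.** *Let $C$ be balanced and $\mathcal K=\mathcal X_\varepsilon$. Every irreducible $x\in\mathcal K$ satisfies*

$$
1-2\Gamma(x)-2\varepsilon Nd_{\max}\le N\sqrt{\frac{12\,|C|}{J(x)}}.\tag{3}
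$$

*Proof.* See Appendix B. ∎

The proof treats the walker's target as a hidden variable, as in the analysis of memoryless policies [14]. It then cuts a long trajectory into cycles; see [15] for such decompositions and [5] for derivatives of MFPTs along cycles. The key step is that, when $J$ is large, the conditional law of the target is nearly constant on most of these cycles, which stationarity forbids.

**Corollary III.1.** *Let $C$ be balanced and $0<\varepsilon\le1/(16Nd_{\max})$. Under the hypotheses of [1, Theorem IV.3], the iterates of the algorithm of [1] satisfy, from any initial point,*

$$
\limsup_{k\to\infty}J(x(k))\le16N^2|C|\quad\text{almost surely}.
$$

*For $C=C^{\bar1}$, this bound is at most $32N$ times the minimum over all chains on $\mathscr G$.*

*Proof.* By the cited theorem, almost surely every accumulation point $x$ has $\Gamma(x)=0$. Then (3) gives $J(x)\le12(8/7)^2N^2|C|\le16N^2|C|$. For a walk started at $i$, the times $T_j$ with $j\ne i$ are distinct positive integers. Hence every chain has $S(P,C^{\bar1})\ge N^2(N-1)/2=N|C^{\bar1}|/2$. ∎

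Both bounds have the right order for stationary points. The simple random walk on the bidirected cycle is stationary by symmetry, and it has $S(P,C^{\bar1})=(N^4-N^2)/6$. This is $(N+1)/3$ times the optimum.

### B. The price of reversibility and the initial point

Suppose that all edges are bidirectional and $C$ is symmetric. By (1), imposing reversibility raises the optimum by a factor of at most $N/2$. This factor is attained on an even cycle with all weight on one antipodal pair. There the rotation has commute time $N$, whereas the Nash-Williams inequality gives at least $N^2/2$ for every reversible chain.

On a general directed graph $\bar P$ need not be feasible, but its value is still a convex surrogate for the value of $P$. This yields the first of two initial points. To record their distance from the boundary, let

$$
H(x)=-\sum_{e\in E}\log(x_e-\varepsilon)\ge0 .
$$

**Proposition III.1.** *Let the data and $\delta\in(0,1]$ be rational. One can compute in polynomial time a point $x(0)\in\mathcal K^\circ$ such that:*

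*(a) $J(x(0))\le e^{\delta}\frac N2J^*$, if $C$ is symmetric;*

*(b) $J(x(0))\le2N^2|C|$, if $C$ is arbitrary and $\mathcal K=\mathcal X_\varepsilon$ with $0\le\varepsilon\le1/(8N^7)$.*

*The quantities $H(x(0))$ and $\log(J(x(0))/|C|)$ are polynomially bounded in the input length. In (b), and in (a) with $\mathcal K=\mathcal X_0$, they are $O(m\log(N/\delta))$ and $O(\log(N/\delta))$, respectively.*

*Proof.* See Appendix C. ∎

### C. The limits of approximation

The exponents in Corollary III.1 and Proposition III.1 cannot be lowered by any polynomial-time method unless P = NP.

**Theorem III.2.** *For every $\gamma>0$, it is NP-hard to approximate $J^*$*

*(a) within $N^{1-\gamma}$, both for $C=C^{\bar1}$ on $\mathcal X_0$ and for $C=C^{\hat\pi}$ on $\mathcal X_0^{\hat\pi}$ with uniform $\hat\pi$;*

*(b) within $N^{2-\gamma}$, for $C\in\{0,1\}^{N\times N}$ on $\mathcal X_0$.*

*Proof.* See Appendix D. ∎

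## IV. First-order derivatives and an interior SPSA algorithm

### A. Relative derivatives

The derivatives of $J$ can be unbounded near the boundary of $\mathcal X_0$. Under relative perturbations, however, those of $\log J$ are bounded in terms of $N$ alone. Below, $\circ$ is the entrywise product and $\|\cdot\|$ is the Euclidean norm.

**Lemma IV.1.** *For $x>0$ and $h\in\mathbb R^E$, the function $\psi(t)=\log J(x\circ(\bar1+th))$ satisfies*

$$
|\psi'(0)|\le\sqrt{2N}\,\|h\|,\qquad|\psi''(0)|\le3N\|h\|^2 .
$$

*The same holds when $J$ is a positive linear combination of such objectives on strongly connected spanning subgraphs of $\mathscr G$.*

*Proof.* See Appendix E. ∎

### B. The overall algorithm

We apply SPSA to the potential

$$
\Phi_\mu(x)=\log J(x)+\mu H(x)
$$

in rescaled coordinates. The potential is of Karmarkar's type [16]. Using a barrier to obtain approximate stationarity in non-convex problems follows [17], [18], and rescaled random perturbations appear in [19].

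Let $D_k=\operatorname{diag}(x(k)-\varepsilon)$, and let the columns of $B_k$ be an orthonormal basis of the null space of $AD_k$. Draw $\Delta_k$ uniformly from $\{-1,1\}^d$, independently of the past. With $z_k=D_kB_k\Delta_k$, the recursion is

$$
x(k+1)=x(k)+\alpha\,\frac{\Phi_{\mu_k}(x(k)-\eta_kz_k)-\Phi_{\mu_k}(x(k)+\eta_kz_k)}{2\eta_k}\,z_k .\tag{4}
$$

It needs no projection. For an accuracy $\delta\in(0,1]$ and $H_0=H(x(0))$, we take

$$
\alpha=\frac1{16Nd},\qquad
\mu_k=\frac{\delta}{(2m+H_0)\log(k+e)},\qquad
\eta_k=\frac1{k+1}\sqrt{\frac{\delta}{8Nd}} .\tag{5}
$$

**Theorem IV.1.** *Let $C$ be arbitrary, $x(0)\in\mathcal K^\circ$, and $\Omega=2+\log(J(x(0))/|C|)$. The algorithm (4)–(5) has the following properties.*

*(i) All iterates and evaluation points lie in $\mathcal K^\circ$.*

*(ii) For every $k$, $J(x(k))\le e^{2\delta}J(x(0))$.*

*(iii) For every $K$,*

$$
\mathbb E\,\#\{k<K:\Gamma(x(k))>\delta\}\le\frac{32Nd\,\Omega\,(2m+H_0)^2\log^2(K+e)}{\delta^2}.
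$$

*(iv) Almost surely, $\Gamma(x(k))\le\delta/\log(k+e)$ for all sufficiently large $k$.*

*In particular, with the initial points of Proposition III.1, all iterates satisfy*

$$
J(x(k))\le e^{3\delta}\tfrac N2\,J^*\ \text{ in case (a)},\qquad J(x(k))\le2e^{2\delta}N^2J^*\ \text{ in case (b)}.
$$

*Proof.* See Appendices F and G. ∎

By (iv), every irreducible accumulation point is stationary. For $\varepsilon>0$ all points of $\mathcal K$ are irreducible, so (4) retains the convergence property of [1, Theorem IV.3].

For $\mathcal K=\mathcal X_0$ and the initial points above, (iii) shows that $K=\tilde O(Nm^3/\delta^2)$ iterations suffice for a uniformly chosen iterate to have $\Gamma\le\delta$ with probability at least $0.9$. Here $\tilde O$ hides powers of $\log(N/\delta)$ only, so the bound does not depend on $C$.

## V. An extension to random graphs

We now adopt the failure model of [1]. There is a set $\tilde E\subset E$ of risky edges such that $(V,E\setminus\tilde E)$ is strongly connected. A random subset $\mathcal E\subseteq\tilde E$ survives, and its law is arbitrary and unknown. The chain $Q(x,\mathcal E)$ is obtained by deleting the failed edges and normalizing the rows. In this section,

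$$
J_{\mathcal E}(x)=S(Q(x,\mathcal E),C),\qquad J(x)=\mathbb E\,J_{\mathcal E}(x),
$$

and $J^*$, $\Gamma$, and $\Phi_\mu$ refer to this $J$. The sampling noise is measured by

$$
\chi=\sup_{x\in\mathcal K^\circ}\mathbb E[J_{\mathcal E}(x)^2]/J(x)^2 .
$$

If $p_{\min}$ is the smallest positive probability of a realization, then $J_{\mathcal E}\le J/p_{\min}$, so $\chi\le1/p_{\min}<\infty$.

Fix $\gamma\in(0,1]$ and $L_0\in\mathbb N$. At iteration $k$ we draw $L_k=\lceil L_0(k+1)^{1+\gamma}\rceil$ fresh independent realizations, independently of $\Delta_k$. In both evaluations in (4), we replace $J$ by the average of $J_{\mathcal E}$ over this sample.

**Theorem V.1.** *Let $\rho=\chi/(\gamma dL_0)$. For the sampled algorithm, parts (i) and (iv) of Theorem IV.1 hold, and (iii) holds with $\Omega+\rho$ in place of $\Omega$. With probability at least $1-\rho/\delta$,*

$$
J(x(k))\le e^{3\delta}J(x(0))\quad\text{for all }k .
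$$

*Proposition III.1(b) remains valid, and for its initial point the right-hand side is at most $2e^{3\delta}N^2J^*$.*

*Proof.* See Appendices C, F, and G. ∎

Convergence requires no knowledge of $\chi$. Since fixed support is a special case, the exponent $2$ is again optimal. Unlike the online method of [1], this algorithm uses growing samples. Its finite-time bounds are polynomial in $\chi$, which can be large when rare failures dominate the cost.

## VI. Conclusion and future work

Despite non-convexity, SPSA attains the best polynomial-time approximation exponents for MFPT minimization, unless P = NP. For uniform weights, every stationary point already has the optimal exponent.

Three questions remain open. Does a bound like (3) hold for unbalanced weights? Is every stationary point on $\mathcal X_\varepsilon$, for small $\varepsilon>0$, an $O(N)$-approximation for all symmetric weights? What is the optimal exponent for symmetric weights under random failures?

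## Appendix

### A. Proof of Lemma II.1

Let $h(u)$ be the probability that $P$, started at $u$, reaches $i$ before $j$, with $h(i)=1$ and $h(j)=0$. Define $h^*$ in the same way for $P^*$, and put $\lambda=1/\kappa_{ij}$. By Dirichlet's principle,

$$
\lambda=\langle h,(I-P)h\rangle_\pi=\langle h,(I-\bar P)h\rangle_\pi\ge1/\bar\kappa_{ij}.
$$

The edge function $h^*(u)f_{uv}$ is a flow from $i$ to $j$, because $h^*$ is $P^*$-harmonic off $\{i,j\}$. Its value is $\pi_i(1-P^*h^*(i))=\langle h^*,(I-P)h\rangle_\pi=\lambda$. Since $f$ is a circulation, $(1-h^*(u))f_{uv}$ is a flow of value $\lambda$ from $j$ to $i$.

Remove directed cycles from these two flows to obtain acyclic flows $\theta^1$ and $\theta^2$. Each sends at most $\lambda$ out of any node. Hence, for every $u$,

$$
\sum_{v:f_{uv}>0}\frac{(\theta^1_{uv}-\theta^2_{uv})^2}{f_{uv}}
\le h^*(u)\sum_v\theta^1_{uv}+(1-h^*(u))\sum_v\theta^2_{uv}\le\lambda .
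$$

Thomson's principle, applied to the unit flow $(\theta^1-\theta^2)/(2\lambda)$, gives $\bar\kappa_{ij}\le2N\lambda/(4\lambda^2)=N\kappa_{ij}/2$.

Finally, $\sum_vP_{uv}M_{vu}=1/\pi_u-1$, so $\sum f_{uv}M_{vu}=N-1$. The same identity for the reversible chain $\bar P$ gives $\sum f_{uv}\bar\kappa_{uv}=2(N-1)$. Both bounds in (2) now follow from $\kappa\le\bar\kappa$. ∎

### B. Proof of Theorem III.1

Scale $C$ so that $|C|=1$. Write $P=P(x)$, $S=J(x)$, and $c=\sum_uC_{uu}$. Let $\tau(u)\in\mathbb R^V$ have entries $\tau_j(u)=M_{uj}$ for $j\neq u$ and $\tau_u(u)=0$.

*Step 1: the law of the target.* Let $\nu_j$ be the common $j$th row and column sum of $C$, and set

$$
y_j(u)=\sum_iC_{ij}\,\mathbb E_i\#\{0\le n<T_j:X_n=u\}.
$$

Shifting time by one step gives

$$
\sum_uy_j(u)P_{uv}=y_j(v)-C_{vj}+\nu_j\mathbf 1(v=j).\tag{6}
$$

On summing over $j$, the last two terms cancel because $C$ is balanced. So $\sum_jy_j$ is an invariant measure of mass $S$, and it equals $S\pi$. Thus $b_j(u)=y_j(u)/(S\pi_u)$ defines a probability vector $b(u)$.

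Let $\xi(v)=\|\sum_uP^*_{vu}b(u)-b(v)\|_1$. By (6), $\pi_v\xi(v)=2(\nu_v-C_{vv})/S$, and therefore

$$
\sum_v\pi_v\xi(v)=2(1-c)/S.\tag{7}
$$

*Step 2: the first-order condition.* Differentiate $M_{ij}=1+(P\tau_j)(i)$ in a direction $P'$ with zero row sums. Iterating the resulting equation gives $M'_{ij}=\mathbb E_i\sum_{n<T_j}(P'\tau_j)(X_n)$. The derivative of $\log J$ is therefore $\sum_{u,v}\pi_uP'_{uv}\langle b(u),\tau(v)\rangle$. For $(u,v)\in E$, put

$$
s_{uv}=\langle b(u),\tau(v)\rangle-\min_{w:(u,w)\in E}\langle b(u),\tau(w)\rangle\ge0 .
$$

Maximizing row by row in the definition of $\Gamma$ yields

$$
\Gamma(x)=\sum_{(u,v)\in E}\pi_u(x_{uv}-\varepsilon)s_{uv}.\tag{8}
$$

The minimum in $s_{uv}$ is at most the average under $P_{u\cdot}$. Also $(P\tau_j)(u)=\tau_j(u)-1+\mathbf 1(u=j)/\pi_u$ and $y_u(u)=C_{uu}$. Every edge therefore satisfies

$$
1\le\langle b(u),\tau(u)-\tau(v)\rangle+s_{uv}+\frac{C_{uu}}{S\pi_u^2}.\tag{9}
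$$

*Step 3: wide excursions are rare.* Fix $r>0$, and let $(Y_n)$ be the chain $P^*$. Call an excursion from $u$ back to $u$ *wide* if it visits a node $v$ with $\|b(v)-b(u)\|_1>r$. For such a $v$, optional stopping gives

$$
b(u)-b(v)=\mathbb E_v\sum_{n<T_u}(P^*b-b)(Y_n),
$$

so $\mathbb E_v\sum_{n<T_u}\xi(Y_n)>r$. Apply the strong Markov property at the first visit to such a node. This gives

$$
r\operatorname{Prob}_u(\text{wide})\le\mathbb E_u\sum_{n<T_u}\xi(Y_n)=\frac1{\pi_u}\sum_v\pi_v\xi(v).
$$

By (7),

$$
\sum_u\pi_u\operatorname{Prob}_u(\text{wide})\le\frac{2(1-c)N}{rS}.\tag{10}
$$

*Step 4: cutting a trajectory.* Scan a stationary trajectory $Y_0,Y_1,\dots$ as follows. If the excursion that starts at the current time is wide, keep its first step and advance by one. Otherwise cut out the whole excursion and advance to its end.

Read backwards, each removed excursion is a closed walk in $\mathscr G$. Split it into simple cycles. On each of these cycles, $b$ stays within $\ell^1$-distance $r$ of $b(u_0)$, where $u_0$ is the starting node of the excursion.

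Fix $\theta>0$. Call an edge $(u,v)$ *light* if $x_{uv}\le2\varepsilon$ or $\pi_u\le\theta$. The light edges carry total flow at most $2\varepsilon d_{\max}+N\theta$. Every step of the trajectory is of one of three kinds. We bound the limiting upper frequency of each kind, along the times reached by the scan, using the ergodic theorem.

1. Kept steps start wide excursions, so their frequency is bounded by (10).
2. A simple cycle has at most $N$ steps. Steps on cycles that contain a light edge thus have frequency at most $N(2\varepsilon d_{\max}+N\theta)$.
3. Consider a cycle without light edges. The vectors $\tau(u)-\tau(v)$ sum to zero around it, so in the sum of (9) we may replace $b(u)$ by $b(u)-b(u_0)$. This vector has coordinate sum zero and $\ell^1$-norm at most $r$. By the triangle inequality for MFPTs, the entries of $\tau(u)-\tau(v)$ lie in $[-M_{vu},M_{uv}]$. The inner product is therefore at most $r\kappa_{uv}/2$, and the length of the cycle is at most the sum over its edges of the non-negative terms
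$$
\frac r2\kappa_{uv}+s_{uv}+\frac{C_{uu}}{S\pi_u^2}.
$$
The edge $(u,v)$ occurs with frequency $f_{uv}$. If it is not light, then $x_{uv}\le2(x_{uv}-\varepsilon)$ and $\pi_u>\theta$. By (2) and (8), steps of this kind have frequency at most $rN+2\Gamma(x)+c/(\theta S)$.

Adding the three bounds, we obtain

$$
1-2\Gamma(x)-2\varepsilon Nd_{\max}\le\frac{2(1-c)N}{rS}+rN+N^2\theta+\frac c{\theta S}.
$$

The infimum of the right-hand side over $r,\theta>0$ is $2N(\sqrt{2(1-c)}+\sqrt c)/\sqrt S$. By Cauchy–Schwarz, this is at most $N\sqrt{12/S}$. ∎

### C. Proof of Proposition III.1

*(a)* Write $\pi_u(f)=\sum_vf_{uv}$. Let $\mathcal F$ be the polytope of non-negative circulations of total mass one with $f_{uv}\ge\varepsilon\pi_u(f)$, and with $\pi(f)=\hat\pi$ if that constraint is present. The map $x_{uv}=f_{uv}/\pi_u(f)$ is a bijection between the positive points of $\mathcal F$ and those of $\mathcal K$. Consider

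$$
U(f)=S(\bar P,C)=\sum_{i<j}C_{ij}\bar\kappa_{ij}+\sum_i\frac{C_{ii}}{\pi_i(f)} .
$$

Reading $\bar\kappa_{ij}$ as an effective resistance extends $U$ to all positive edge vectors. It is convex [2], non-increasing in each coordinate, and homogeneous of degree $-1$. By (1), $J(x)\le U(f)\le\frac N2J(x)$.

By linear programming, find $f^\circ\in\mathcal F$ that maximizes $\omega=\min_{(u,v)}(f^\circ_{uv}-\varepsilon\pi_u(f^\circ))$. Then $\omega>0$, and $\log(1/\omega)$ is polynomially bounded. Put $\theta=\delta/4$. On $(1-\theta)\mathcal F+\theta f^\circ$ all coordinates are at least $\theta\omega$, so the ellipsoid method minimizes $U$ there within a factor $e^{\delta/2}$ in polynomial time. Let $x(0)$ be the corresponding chain. Every positive $f\in\mathcal F$ satisfies

$$
U((1-\theta)f+\theta f^\circ)\le U(f)/(1-\theta)\le e^{\delta/2}U(f),
$$

so $J(x(0))\le e^\delta\frac N2J^*$.

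Moreover, $x(0)-\varepsilon\ge\theta\omega$ and $J(x(0))\le2N|C|/(\theta\omega)$. For $\mathcal K=\mathcal X_0$, summing one cycle through each edge and normalizing shows that $\omega\ge1/(mN)$. This gives the size bounds.

*(b)* Let $C'=C+C^\top+|C|N^{-3}\bar1\bar1^\top$. Route $C'_{ij}$ units along a shortest path from $i$ to $j$, using a shortest cycle when $i=j$. Since $C'$ is symmetric and positive, the result is a circulation with strongly connected spanning support. Its mass $Z$ is at most $N|C'|=(2N+1)|C|$. Let $P_0$ be the chain whose stationary flow is this circulation divided by $Z$. The triangle inequality and (2) give

$$
S(P_0,C')\le Z(N-1)\le(2N^2-N)|C| .
$$

Thus $S(P_0,C)\le(2N^2-N)|C|$, and all MFPTs $M_{ij}$ of $P_0$ are at most $2N^5$.

Put $\theta=1/(4N^6)$, and define $\tau_j$ for $P_0$ as in Appendix B. Any stochastic matrix $Q\ge(1-\theta)P_0$ satisfies

$$
1-\frac1{2N}+(Q\tau_j)(u)\le M_{uj}\qquad\text{for all }u,j .
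$$

Iterating this inequality until $j$ is reached bounds the MFPTs of $Q$ by $M_{uj}/(1-\frac1{2N})$. Hence $S(Q,C)\le2N^2|C|$. Let $x(0)$ be the mixture of $P_0$ and the simple random walk on $\mathscr G$, with weights $1-\theta$ and $\theta$. Its entries are at least $1/(4N^7)$, which proves (b).

In the random support case, construct $P_0$ on $(V,E\setminus\tilde E)$. Renormalization only increases the surviving entries, so $Q(x(0),\mathcal E)\ge(1-\theta)P_0$ for every $\mathcal E$. The same bound follows. ∎

### D. Proof of Theorem III.2

We reduce from the restricted two vertex-disjoint paths problem of Björklund, Husfeldt, and Khanna [20], who used copies of such instances to prove hardness for longest paths. The input is a digraph $\mathscr H$ on $n$ nodes with distinct terminals $s_1,t_1,s_2,t_2$. They proved that it is NP-hard to distinguish the following cases.

- *Yes:* there are vertex-disjoint paths $s_1\to t_1$ and $s_2\to t_2$ that together cover all nodes.
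- *No:* there are no vertex-disjoint paths $s_1\to t_1$ and $s_2\to t_2$.

We may delete all edges leaving $t_1$ and $t_2$. Consider any Markov chain on $\mathscr H$ that is almost surely absorbed in $\{t_1,t_2\}$, and let $a(u)$ be its probability of ending at $t_1$ from $u$. In a No instance,

$$
a(s_1)\le a(s_2).\tag{11}
$$

Indeed, suppose that $a(s_2)<\theta<a(s_1)$. Stopping the martingale $a(X_n)$ on leaving $\{a>\theta\}$ shows that this set contains a path $s_1\to t_1$. Likewise, $\{a<\theta\}$ contains a path $s_2\to t_2$. These paths are disjoint, a contradiction.

Both constructions use copies $\mathscr H^1,\dots,\mathscr H^K$, where $K$ is a sufficiently large fixed power of $n$. Yes instances give strongly connected graphs, so any other outcome is rejected at once.

*(a)* Add the edges $t_1^k\to s_1^{k+1}$ and $t_2^{k+1}\to s_2^k$ for $k<K$, together with $t_1^K\to s_2^K$ and $t_2^1\to s_1^1$. Then $N=nK$. In a Yes instance the graph is Hamiltonian, so $J^*\le N^3/2$.

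Now take a No instance and an irreducible chain. Fix $i\in\mathscr H^p$ and $j\in\mathscr H^q$ with $p<q$, and let $h$ be as in Appendix A. The two edges between copies $k$ and $k+1$ carry the same flow $f_k$, and $\sum_kf_k\le1/2$. For $p\le k<q$, summing $\pi_u(h-Ph)(u)$ over the first $k$ copies gives

$$
f_k\big(h(s_2^k)-h(s_1^{k+1})\big)=1/\kappa_{ij}.\tag{12}
$$

For $p<k<q$, we have $h(u)=a(u)h(t_1^k)+(1-a(u))h(t_2^k)$ on $\mathscr H^k$, where $a$ is the absorption probability in that copy. By (12), $h(s_2^k)>h(s_1^{k+1})=h(t_1^k)$, which forces $h(t_2^k)>h(t_1^k)$. Then (11) gives $h(s_1^k)\ge h(s_2^k)$.

The intervals $(h(s_1^{k+1}),h(s_2^k))$, for $p\le k<q$, are therefore disjoint subsets of $[0,1]$. By (12) and Cauchy–Schwarz,

$$
\kappa_{ij}\ge\sum_{k=p}^{q-1}\frac1{f_k}\ge2(q-p)^2 .
$$

Summing over pairs gives $S(P,C^{\bar1})\ge N^2(K^2-1)/6$. The ratio between the two cases is at least $(K^2-1)/(3N)$, which exceeds $N^{1-\gamma}$ for our choice of $K$.

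For uniform $\hat\pi$, first delete the edges that lie in no cycle cover, which is a bipartite matching computation. This preserves Hamiltonian cycles and the lower bound, and it makes $\mathcal K^\circ$ non-empty if the graph remains strongly connected. On $\mathcal X_0^{\hat\pi}$ we have $S(P,C^{\hat\pi})=1+S(P,C^{\bar1})/N^2$, so the gap persists up to a constant factor.

*(b)* Add instead a directed path $w_1\to\dots\to w_K$, edges from every $t_1^k$ and $t_2^k$ to $w_1$, and edges from $w_K$ to every $s_1^k$ and $s_2^k$. Then $N=K(n+1)$. Let $C$ equal one on the pairs $(s_1^k,t_1^k)$ and $(s_2^k,t_2^k)$, and zero elsewhere.

In a Yes instance, follow the two paths in each copy and choose uniformly at $w_K$. This chain is irreducible and has value at most $Kn$.

In a No instance, (11) gives $(1-a(s_1^k))+a(s_2^k)\ge1$. So for one of the two pairs in copy $k$, the walker reaches $w_1$ before its target with probability at least $1/2$. Let $p_k$ be the probability that an excursion from $w_1$ visits this target. Each excursion visits exactly one of the $2K$ targets, after at least $K$ steps. Hence $\sum_kp_k\le1$, and every irreducible chain has

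$$
S(P,C)\ge\sum_k\frac K{2p_k}\ge\frac{K^3}2 .
$$

The ratio between the two cases is at least $K^2/(2n)>N^{2-\gamma}$. ∎

### E. Proof of Lemma IV.1

Let $w_u=\sum_vx_{uv}$. The weight of a forest is the product of its edge weights, with edges directed towards the roots. Let $F_j$ be the total weight of spanning trees rooted at $j$. Let $F_{j,u}^{i}$ be the total weight of spanning forests with roots $j$ and $u$ in which $i$ belongs to the tree of $u$. The classical forest formulas [21] give

$$
M_{ij}=\frac{\sum_{u\ne j}w_uF_{j,u}^{i}}{F_j}\quad(i\ne j),\qquad M_{jj}=\frac{\sum_uw_uF_u}{w_jF_j}.
$$

So $J$ is a positive combination of ratios $R=p/q$ of polynomials with non-negative coefficients. For each ratio there is a set of nodes, $V\setminus\{j\}$ or $V$, such that every monomial of $p$ and $q$ consists of exactly one outgoing edge from each of these nodes. This remains true for combinations over subgraphs.

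Choose a monomial $T$ of $p$ with probability proportional to its value at $x$, and write $h(T)=\sum_{e\in T}h_e$. At $t=0$,

$$
(\log p)'=\mathbb E\,h(T),\qquad(\log p)''=\operatorname{Var}h(T)-\mathbb E\sum_{e\in T}h_e^2,
$$

and similarly for $q$. For both polynomials, all values $h(T)$ lie in one interval of length

$$
\ell=\sum_u\big(\max_vh_{uv}-\min_vh_{uv}\big)\le\sqrt{2N}\,\|h\| .
$$

Thus $|(\log R)'|\le\ell$ and $|(\log R)''|\le\ell^2/4+\|h\|^2$.

Now choose $R$ with probability proportional to its contribution to $J$. Then $\psi'=\mathbb E(\log R)'$ and $\psi''=\mathbb E(\log R)''+\operatorname{Var}(\log R)'$. Hence $|\psi'|\le\ell$ and $|\psi''|\le(5N/2+1)\|h\|^2\le3N\|h\|^2$. ∎

### F. Proof of Theorems IV.1 and V.1: finite-time bounds

*Local coordinates.* For $x\in\mathcal K^\circ$, define $D$ and $B$ as in Section IV-B. For $0<\mu\le1/(2m)$, let $\varphi(w)=\Phi_\mu(x+DBw)$ and

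$$
g(x,\mu)=\nabla\varphi(0)=B^\top(D\nabla\log J(x)-\mu\bar1).
$$

If $\|w\|\le1/2$, each slack $x_e-\varepsilon$ shrinks by at most one half, so $x+DBw\in\mathcal K^\circ$. On this ball, a direction $w'$ changes the weights and the slacks at relative rates of norm at most $2\|w'\|$. Lemma IV.1 therefore gives

$$
\|\nabla\varphi\|\le2\sqrt{2N}+2\mu\sqrt m\le8N,\qquad\|\nabla^2\varphi\|\le12N+4\mu\le16N.\tag{13}
$$

The same bounds hold with a sample average in place of $J$.

Since $BB^\top$ projects onto the null space of $AD$, there is a vector $\lambda$ such that $\sigma=\nabla\log J(x)-A^\top\lambda$ satisfies

$$
D\sigma=\mu\bar1+Bg(x,\mu).\tag{14}
$$

If $\|g\|\le\mu$, then $0\le D\sigma\le2\mu$. For $z\in\mathcal K$ it follows that $\langle\nabla\log J,x-z\rangle=\langle\sigma,(x-\varepsilon)-(z-\varepsilon)\rangle\le2m\mu$. Thus

$$
\|g(x,\mu)\|\le\mu\quad\Longrightarrow\quad\Gamma(x)\le2m\mu.\tag{15}
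$$

*One step.* In the local coordinates at $x(k)$, the step is $w=-\alpha q_k\Delta_k$. Here $q_k$ is the central difference quotient of the possibly sampled potential along $\Delta_k$. We have $\|\eta_k\Delta_k\|\le1/4$. By (13), $|q_k|\le8N\sqrt d$, so $\|w\|\le1/2$. This proves (i).

Let $g_k=g(x(k),\mu_k)$. Let $g_k+\zeta_k$ be the corresponding gradient of the sampled potential, with $\zeta_k=0$ for fixed support. Taylor's theorem gives

$$
q_k=\langle g_k,\Delta_k\rangle+\beta_k,\qquad|\beta_k|\le|\langle\zeta_k,\Delta_k\rangle|+8Nd\eta_k .
$$

Using (13) and $16Nd\alpha=1$, we find

$$
\varphi(w)-\varphi(0)\le-\alpha q_k\langle g_k,\Delta_k\rangle+\frac\alpha2q_k^2
=-\frac\alpha2\langle g_k,\Delta_k\rangle^2+\frac\alpha2\beta_k^2 .
$$

Since $H\ge0$ and $\mu_k$ decreases, $\Psi_k=\Phi_{\mu_k}(x(k))$ satisfies

$$
\Psi_{k+1}\le\Psi_k-\frac\alpha2\langle g_k,\Delta_k\rangle^2+r_k,\qquad r_k=4Nd\eta_k^2+\alpha\langle\zeta_k,\Delta_k\rangle^2.\tag{16}
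$$

By (5), $\sum_k4Nd\eta_k^2\le\delta$ and $\mu_0H_0\le\delta$.

*Sampling error.* Condition on $x=x(k)$. Put $Y_l=J_{\mathcal E_l}(x)/J(x)$ and $G_l=B^\top D\nabla\log J_{\mathcal E_l}(x)$, and let $\bar Y$ be the mean of the $Y_l$. Then $\mathbb EY_l=1$, $\mathbb EY_l^2\le\chi$, and $\|G_l\|^2\le2N$. The true and sampled gradients of the logarithmic term are $G=\mathbb E[Y_1G_1]$ and $\bar G=\sum_lY_lG_l/\sum_lY_l$. Hence

$$
\zeta_k=\bar G-G=\Big(\frac1{L_k}\sum_lY_lG_l-G\Big)+(1-\bar Y)\bar G .
$$

Each of the two terms has second moment at most $2N\chi/L_k$, so $\mathbb E\|\zeta_k\|^2\le8N\chi/L_k$. Therefore

$$
\mathbb E\sum_k\alpha\langle\zeta_k,\Delta_k\rangle^2\le\sum_k\frac{\chi}{2dL_k}\le\rho.\tag{17}
$$

*Summation.* We have $\log|C|\le\log J(x(k))\le\Psi_k$. Summing (16) proves (ii). With (17) and Markov's inequality, it also proves the value bound of Theorem V.1. Taking expectations, with $\rho=0$ for fixed support, gives

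$$
\sum_k\mathbb E\|g_k\|^2\le32Nd(\Omega+\rho).\tag{18}
$$

If $k<K$ and $\Gamma(x(k))>\delta$, then (15) forces $\|g_k\|>\mu_k\ge\mu_K$. Dividing (18) by $\mu_K^2$ proves (iii). ∎

### G. Proof of Theorems IV.1 and V.1: almost sure convergence

By (15), it suffices to show that almost surely $\|g_k\|\le\mu_k$ for all large $k$. The idea is that the critical values of $\Phi_\mu$ form finitely many branches, and the iterates can drop to a lower branch only finitely often.

We use three facts from semialgebraic geometry [22]:

- A point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set.
- A semialgebraic set has finitely many components, each connected by piecewise $C^1$ paths.
- A positive semialgebraic function of $\mu>0$ is at least some power of $\mu$ near zero.

We also use that the real exponential field is o-minimal [23]. Consequently [24], a definable family of finite sets $\mathcal V(\mu)\subset\mathbb R$ consists, for small $\mu>0$, of finitely many ordered definable $C^1$ branches. Moreover, any definable function of $\mu$ has constant sign near zero.

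*Step 1: near-critical points.* The function $\|g(x,\mu)\|$ does not depend on the choice of $B$ and is semialgebraic. Let

$$
W_\mu=\{x\in\mathcal K^\circ:\|g(x,\mu)\|\le\mu/2\},\qquad Z_\mu=\{x\in\mathcal K^\circ:g(x,\mu)=0\}.
$$

The set $Z_\mu$ is non-empty, because $\Phi_\mu$ tends to infinity at the boundary.

We claim that $W_\mu$ is compact. Otherwise it contains a semialgebraic curve that tends to a boundary point. After shortening, the curve is $C^1$ and has monotone coordinates. Along it,

$$
\mathrm d\log J=\sum_e(D\sigma)_e\,\mathrm d\log(x_e-\varepsilon),
$$

and by (14) the coefficients lie in $[\mu/2,3\mu/2]$. Each $\log(x_e-\varepsilon)$ is monotone and bounded above, and at least one tends to $-\infty$. So $\log J\to-\infty$, which contradicts $J\ge|C|$.

The smallest slack on $W_\mu$ is thus a positive semialgebraic function of $\mu$. For some $a$ and all small $\mu$, it is at least $\mu^a$. On the convex set where all slacks are at least $\mu^a$, the potential $\Phi_\mu$ is $O(\mu^{-a})$-Lipschitz and $|\Phi_\mu|=O(\log(1/\mu))$.

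By compactness, $\|g\|$ has a positive minimum over the points of $W_\mu$ at distance at least $\mu^{a+4}$ from $Z_\mu$, if there are any. This minimum is also semialgebraic in $\mu$. Write $\mathcal V(\mu)=\Phi_\mu(Z_\mu)$. We obtain $a'\ge2$ such that, for small $\mu$,

$$
\|g(x,\mu)\|\le\mu^{a'}\quad\Longrightarrow\quad\operatorname{dist}\big(\Phi_\mu(x),\mathcal V(\mu)\big)=O(\mu^4).\tag{19}
$$

*Step 2: branches.* The potential is constant on each component of $Z_\mu$, so $\mathcal V(\mu)$ is finite. For small $\mu$ it consists of definable $C^1$ branches $v_1(\mu)<\dots<v_n(\mu)$.

Each branch satisfies $|v_i'(\mu)|\le\mu^{-2}$ near zero. Otherwise $v_i'$ would have constant sign and modulus above $\mu^{-2}$ near zero, contradicting $|v_i|=O(\log(1/\mu))$.

Put adjacent branches in the same group if $v_{i+1}-v_i\le\mu^3$ near zero. For small $\mu$, each group has diameter $O(\mu^3)$, and different groups are more than $\mu^3$ apart.

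*Step 3: the iterates settle in one group.* By (18), $\sum_k\|g_k\|^2<\infty$ almost surely. Also $\mathbb Er_k=O(k^{-1-\gamma})$, where $\gamma=1$ for fixed support. Hence $\sum_kk^{\gamma/2}r_k<\infty$ almost surely, and so $\sum_{l\ge k}r_l=O(k^{-\gamma/2})$. Fix an outcome with these properties.

Call $k$ *quiet* if $\|g_k\|\le k^{-1/4}$. A run of $\lceil\sqrt k\rceil$ non-quiet indices after $k$ would add at least $1/\sqrt2$ to $\sum_l\|g_l\|^2$. So there are infinitely many quiet indices, and consecutive ones $k<k'$ eventually satisfy $k'-k\le\lceil\sqrt k\rceil$. In particular, $\mu_k-\mu_{k'}=O(k^{-1/2})$.

Every negative power of $k$ is eventually smaller than every power of $\mu_k$. By (19), Step 2, and (16), for consecutive quiet indices,

$$
\operatorname{dist}(\Psi_k,\mathcal V(\mu_k))=o(\mu_k^3),\qquad
v_i(\mu_{k'})-v_i(\mu_k)=o(\mu_k^3),\qquad
\Psi_{k'}\le\Psi_k+o(\mu_k^3).
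$$

For large $k$, the group nearest to $\Psi_{k'}$ therefore cannot lie above the group nearest to $\Psi_k$. There are finitely many groups, so the nearest group is eventually constant. Then $\Psi_k-\Psi_{k'}=O(\mu_k^3)$. Summing (16) from $k$ to $k'-1$ shows that

$$
\langle g_l,\Delta_l\rangle^2=O(\mu_l^3)\quad\text{for all large }l.\tag{20}
$$

*Step 4: from one direction to the gradient.* Given the past, $\langle g_l,\Delta_l\rangle$ has second moment $\|g_l\|^2$ and fourth moment at most $3\|g_l\|^4$. By the Paley–Zygmund inequality, $\langle g_l,\Delta_l\rangle^2\ge\|g_l\|^2/2$ with conditional probability at least $1/12$.

On the event that $\|g_l\|>\mu_l$ infinitely often, the conditional Borel–Cantelli lemma thus gives $\langle g_l,\Delta_l\rangle^2>\mu_l^2/2$ infinitely often, almost surely. By (20), this event has probability zero, which proves (iv). ∎
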